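# Proportionality for Reciprocal Coalitions: An Axiomatic Analysis of Multiwinner Voting with Ranked Ballots

Claude

*Autonomous unpublished manuscript*

## Abstract

Which committees should count as proportional when voters rank the candidates? Proportionality for solid coalitions (PSC) protects only groups that agree exactly on a top set, and Condorcet-style requirements cannot always be met. For approval ballots, Dong and Peters derived PJR+ from four axioms and left ranked ballots open. We treat complete strict rankings and every quota between Droop's and Hare's. The axioms lead to a new strengthening of PSC, *proportionality for reciprocal coalitions* (PRC): every group of $\ell$ quotas must have $\ell$ winners, each ranked by some member above the favorite unelected candidate of some member.

We prove three main results. First, PRC is the coarsest notion satisfying lower quota, monotonicity, robustness to fully satisfied voters, and independence of those losers who are no voter's favorite loser. Second, a PRC committee always exists and can be found in polynomial time, whereas the axioms become unsatisfiable once a loser favored by a single voter may also be deleted. Third, PRC is the only always satisfiable notion with these axioms among *claim-based* notions. Like PSC, such notions grant one seat per quota to groups passing a cohesiveness test that survives the removal of voters and winners.

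The single transferable vote violates PRC, and some elections have no committee satisfying both PRC and rank-JR. We also give an efficiently verifiable refinement of PRC, and show that under metric preferences every PRC committee is in the 5-approximate $r$-core for all $r$ at once.

## 1 Introduction

In a multiwinner election, voters choose a committee of fixed size. When the committee is a political body, as in Ireland or in Scottish local government, ballots are often rankings and the count uses the single transferable vote (STV). The usual argument that STV is proportional is that it satisfies Dummett's (1984) *proportionality for solid coalitions* (PSC). If a large enough group ranks the same set of candidates above all others, then it receives its share of seats from that set.

This guarantee is fragile. A voter who inserts one outside candidate among those of her group no longer belongs to the group, and PSC often has little force on real ballots (Bardal et al., 2025). The obvious repair is to protect every large group that prefers some loser to all winners. But no rule can do this, because of Condorcet cycles (Aziz et al., 2017). Several achievable notions have therefore been proposed, including rank-PJR+ (Brill and Peters, 2023) and Strong-PSC (Aziz, Guo, and Lederer, 2026). To our knowledge, none has been derived from more basic principles.

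Dong and Peters (2026) developed a method for such derivations. They regard a proportionality notion as a set-valued voting rule and impose axioms on it. For approval ballots, four mild axioms force a notion to imply PJR+, and further conditions characterize PJR+ exactly. They name ranked ballots as a direction for future work.

Ranked ballots pose a difficulty that approval ballots do not. One of the four axioms says that deleting a loser preserves proportionality, and for rankings this axiom brings back the Condorcet paradox. So we must determine how much of it can be kept, which notion results, and whether that notion can always be satisfied.

### 1.1 Our Contribution

We answer these questions for complete strict rankings. Call a voter's highest-ranked unelected candidate her *favorite*. Our notion, *proportionality for reciprocal coalitions* (PRC), requires that every group of $\ell$ quotas has $\ell$ winners, each ranked by some member above some member's favorite. To be protected, the members of a group need only prefer one another's favorites to the winners they object to. They may disagree about everything else.

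In Section 3, we restrict independence of losers to losers who are nobody's favorite. PRC satisfies this axiom and the ranked versions of the other three, and every notion that does so refines PRC (Theorem 1). The restriction is sharp. If a loser who is the favorite of one voter may also be deleted, no always satisfiable notion remains, however large the electorate (Theorem 2).

In Section 4, we prove that PRC committees always exist (Theorem 5). They are found by a new polynomial-time rule, in which each voter supports candidates down her ballot until those candidates together hold a quota of first preferences. STV violates PRC. So does every rule satisfying rank-JR, including the Expanding Approvals Rule, because the two notions are incompatible (Proposition 6).

In Section 5, we prove a converse for *claim-based* notions, a class containing PSC, local stability, and rank-JR. If such a notion is always satisfiable and obeys either our independence axiom or independence of losing clones, then PRC implies it (Theorem 7). This yields an exact characterization of PRC within the class (Corollary 8).

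In Section 6, we show that verifying PRC is coNP-complete, but that our rule satisfies a refinement that obeys the four axioms and can be verified in polynomial time. We also show that under metric preferences PRC implies the 5-approximate $r$-core for all $r$ simultaneously. Kellerhals and Peters (2025) obtained the factor $4+\sqrt{13}\approx 7.61$ from rankings.

### 1.2 Related Work

**Axioms for Proportionality Notions.** Our framework and axioms, and the idea of reducing a violation to a two-party election, come from Dong and Peters (2026). Boehmer et al. (2026) apply their axioms to approval elections with candidate qualities. Aziz and Lee (2022) describe the PSC committees as the outcomes of a family of procedures.

**Proportionality for Rankings.** The Expanding Approvals Rule of Aziz and Lee (2020) satisfies rank-PJR+ (Brill and Peters, 2023). Our rule borrows its budgets and its approval of ballot prefixes, but determines the prefixes differently. Aziz, Guo, and Lederer (2026) show that STV satisfies Strong-PSC, and that Strong-PSC and rank-PJR+ can be met together. Micha and Kizilkaya (2026) study almost-solid coalitions. Jiang, Munagala, and Wang (2020) show that local stability becomes achievable if groups must be larger by a constant factor.

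**Metric Voting.** Weighting candidates by their first preferences is the idea behind the optimal metric distortion rules of Gkatzelis, Halpern, and Shah (2020) and Kizilkaya and Kempe (2022). For one seat and the Droop quota, PRC is the property of Plurality Veto that Kellerhals and Peters (2025) establish within the proof of their Theorem 4. This is the closest precursor of PRC that we know.

## 2 Multiwinner Voting with Ranked Ballots

### 2.1 Notation and Definitions

Write $[t]=\{1,\dots,t\}$. An *instance* $\mathcal I=(N,\succ,C,k)$ has a set $N$ of $n\ge1$ voters, a finite set $C$ of candidates, a strict linear order $\succ_i$ on $C$ for each voter $i$, and a committee size $1\le k<|C|$. We write $\mathcal I-c$ for the instance with candidate $c$ deleted. A *prefix* is an initial segment of a ballot, viewed as a list or as a set.

A *committee* is a $k$-element set $W\subseteq C$. Its members are *winners*, and the other candidates are *losers*. Given $W$, the *favorite* $\mathrm{fav}_i$ of voter $i$ is her highest-ranked loser.

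A *proportionality notion* $f$ assigns a set $f(\mathcal I)$ of committees to each instance. It is *always satisfiable* if this set is never empty. It *refines* $f'$, written $f\subseteq f'$, if $f(\mathcal I)\subseteq f'(\mathcal I)$ for all $\mathcal I$.

Throughout, we fix a rational, polynomial-time computable *quota* $q=q(n,k)$ with
$$\frac n{k+1}<q\le\frac nk .$$
For $\ell\in[k]$, a group $N'\subseteq N$ is *$\ell$-large* if $|N'|\ge\ell q$. The Hare quota is $q=n/k$. The Droop condition $|N'|>\ell n/(k+1)$ is obtained from $q=\frac n{k+1}+\frac1{k(k+1)}$.

An instance is a *party-list instance* if $C$ can be partitioned into parties so that each voter ranks the candidates of one party, in any order, above all others. A party may have no voters.

### 2.2 Proportionality Notions

We use four notions from the literature. A committee $W$ satisfies:

- *PSC* if $|W\cap X|\ge\min(\ell,|X|)$ whenever all members of an $\ell$-large group rank $X$ above $C\setminus X$;
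- *Strong-PSC* if $|W\cap X|\ge\min(\ell,|X|)$ whenever $C=X\uplus Y\uplus Z$ and all members of an $(\ell+|Z|)$-large group rank $X$ above $Y$;
- *local stability* if no 1-large group ranks a common loser above all winners;
- *rank-JR* if, for every $r$, each 1-large group with a common candidate in its top $r$ positions has a member with a winner in her top $r$ positions.

Rank-PJR+ refines rank-JR. We now define our notion.

**Definition 1 (PRC).** Given a committee $W$, the set of *representatives* of a group $N'$ is
$$\mathrm{rep}(N')=\{w\in W:\ w\succ_i\mathrm{fav}_j\text{ for some }i,j\in N'\}.$$
The committee satisfies *proportionality for reciprocal coalitions* if $|\mathrm{rep}(N')|\ge\ell$ for every $\ell\in[k]$ and every $\ell$-large group $N'$.

PRC refines PSC. Indeed, suppose an $\ell$-large group ranks $X$ on top and $X\not\subseteq W$. Then its favorites lie in $X$, and hence so do its representatives, of which there are at least $\ell$.

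**Example 1.** Let $k=1$ and $n=13$, with the Droop quota $q=7$.

| Voters | Ballot |
|---|---|
| one for each $h\in[4]$ | $a_h\succ x\succ$ the other $a$'s $\succ b\succ w$ |
| 3 | $b\succ a_1\succ\dots\succ a_4\succ w\succ x$ |
| 2 | $x\succ\cdots$ |
| 4 | $w\succ\cdots$ |

STV eliminates $a_1,\dots,a_4$, then eliminates $b$, and elects $w$ by seven votes to six. Each of the first seven voters prefers all of their first choices $a_1,\dots,a_4,b$ to $w$, so $\{w\}$ violates PRC. PSC and Strong-PSC accept $\{w\}$, because these voters disagree about $x$.

## 3 Characterizing Refinements of PRC

### 3.1 Axioms for Proportionality Notions

The first three axioms translate those of Dong and Peters directly. Parties should get their share of seats, and a proportional committee should stay proportional when voters become happier with it.

**Definition 2.** A notion $f$ satisfies each of the following axioms if the stated condition holds for all $\mathcal I$ and $W\in f(\mathcal I)$.

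- *Lower quota:* if $\mathcal I$ is a party-list instance and party $X$ has $n_X$ voters, then $|W\cap X|\ge\min(\lfloor n_X/q\rfloor,|X|)$.
- *Monotonicity:* $W\in f(\mathcal I')$ whenever $\mathcal I'$ arises by moving one winner up in one ballot.
- *Robustness to fully satisfied voters:* $W\in f(\mathcal I')$ whenever $\mathcal I'$ arises by replacing some ballots with ballots that rank all winners above all losers.

The fourth axiom of Dong and Peters permits deleting any loser. We require this only for *unsupported* losers, those who are no voter's favorite. Such a candidate would not receive a single vote in a plurality election among the losers.

**Definition 3.** A notion $f$ satisfies *independence of unsupported losers* if $W\in f(\mathcal I)$ implies $W\in f(\mathcal I-c)$ for every unsupported loser $c$.

We refer to the conditions of Definitions 2 and 3 as *the four axioms*.

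### 3.2 The Coarsest Notion

**Theorem 1.** *PRC satisfies the four axioms, and every notion satisfying the four axioms refines PRC.*

*Proof.* **Part 1:** PRC satisfies lower quota because it refines PSC. Raising a winner changes no favorite and can only enlarge the sets $\mathrm{rep}(N')$. Deleting an unsupported loser changes neither the favorites nor these sets. Finally, suppose some voters switch to ballots with $W$ on top. A group containing such a voter has all $k$ winners as representatives, and other groups are unaffected.

**Part 2:** Let $f$ satisfy the axioms and let $W\in f(\mathcal I)$. Suppose that an $\ell$-large group $N'$ has $|\mathrm{rep}(N')|<\ell$. Put
$$X=\mathrm{rep}(N'),\qquad T=\{\mathrm{fav}_j:j\in N'\}.$$
Then $W\setminus X\neq\emptyset$, and every member of $N'$ ranks all of $T$ above all of $W\setminus X$. We make three changes, each of which keeps $W$ acceptable to $f$.

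1. Give every voter outside $N'$ a ballot that lists $W\setminus X$, then $X$, then $T$, then the rest. This uses robustness to fully satisfied voters.
2. Raise the members of $X$ to the top of every ballot in $N'$. This uses monotonicity.
3. All favorites now lie in $T$. Delete the other losers one at a time, using independence of unsupported losers.

The result is a party-list instance with parties $X\cup T$ and $W\setminus X$, and $N'$ is the set of voters of the first party. Lower quota gives $|X|\ge\min(\ell,|X|+|T|)$. This is impossible, since $|X|<\ell$ and $T\ne\emptyset$. ∎

Next we show that the independence axiom cannot tolerate even one supporter.

**Theorem 2.** *Fix $n_0\ge2$. No always satisfiable notion $f$ satisfies lower quota, robustness to fully satisfied voters, and the following condition: in instances with at least $n_0$ voters, $W\in f(\mathcal I)$ implies $W\in f(\mathcal I-c)$ whenever the loser $c$ is the favorite of at most one voter.*

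*Proof.* Let $t\ge n_0$ and $k=3$. Take two disjoint copies of the following election. There are blocs $N_1,N_2,N_3$ of $t$ voters each, candidates $a_1,a_2,a_3$, and a personal candidate $p_i$ for each voter. The ballot of $i\in N_h$ begins
$$p_i\succ a_h\succ a_{h+1},$$
with indices modulo 3, and continues arbitrarily. Since $n=6t$, we have $q\le2t$.

Let $W\in f(\mathcal I)$. One copy contains at most one winner. After rotating its indices, this winner, if it exists, is $a_3$ or the personal candidate of a voter in $N_3$. Let $N'=N_1\cup N_2$ in this copy.

Make all other voters rank $W$ first and $a_2$ next. Delete $a_1$, which is unsupported. Then delete the candidates $p_i$ for $i\in N'$ in turn, each being the favorite of voter $i$ alone. Now $a_2$ is everyone's favorite, so we may delete all other losers.

The committee $W$ remains acceptable throughout. But the final instance has the two parties $\{a_2\}$ and $W$, and the first has $2t\ge q$ voters and no seat. ∎

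## 4 Satisfying PRC

By Theorem 1, an always satisfiable notion with the four axioms exists if and only if PRC is always satisfiable. We now prove that it is.

### 4.1 The Quota Reach Rule

Every voter starts with weight 1. A candidate is *hopeful* until elected, and no candidate is ever eliminated. The *pile* $\mu(c)$ of a hopeful $c$ is the current total weight of the voters who rank $c$ first among the hopefuls. A voter *reaches* a hopeful $c$ if the piles of the hopefuls that she ranks strictly above $c$ sum to less than $q$.

**Definition 4 (Quota Reach Rule).** Repeat the following for $k$ rounds.

- **(a)** If some hopeful has a pile of at least $q$, elect such a hopeful and charge a total of $q$ to the voters in its pile.
- **(b)** Otherwise, elect a hopeful that is reached by voters of total weight at least $q$, and charge a total of $q$ to these voters.

A charge reduces a voter's weight, never below zero. Ties may be broken, and charges divided, in any way.

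**Lemma 3.** *Every round can be carried out.*

*Proof.* At the start of a round, let $b_i$ be the weight of voter $i$. The total weight is $B\ge n-(k-1)q\ge q$, and the piles sum to $B$. Let $A_i$ be the set of hopefuls that $i$ reaches. Its piles sum to at least $q$: either $A_i$ contains all hopefuls, or $i$ fails to reach the next hopeful on her ballot.

Let $\beta(c)$ be the weight of the voters who reach $c$. Then
$$\sum_c\mu(c)\beta(c)=\sum_{i\in N}b_i\sum_{c\in A_i}\mu(c)\ \ge\ qB=q\sum_c\mu(c).$$
Hence $\beta(c)\ge q$ for some hopeful $c$. ∎

The next lemma is the key step. When a member of a group first pays for a candidate outside her prefix, all hopefuls inside that prefix together hold less than one quota. This bounds the weight that the whole group has left. Favorites in the lemma refer to the final committee.

**Lemma 4.** *Let $W$ be an outcome of the rule. Let $R\subseteq N$ be nonempty, and for each $i\in R$ let $P_i$ be a prefix of her ballot containing $\mathrm{fav}_i$. Then there is a voter $i^*\in R$ with the following property. If $S\subseteq R$ and $D\subseteq C$ satisfy*
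$$W\cap P_j\subseteq D\quad\text{and}\quad\mathrm{fav}_j\in P_{i^*}\cup D\qquad\text{for all }j\in S,$$
*then $|S|<(|D|+1)q$.*

*Proof.* For $j\in R$, the candidate $\mathrm{fav}_j$ is hopeful throughout, and everything that $j$ ranks above it belongs to $W\cap P_j$. Thus, in every round,

> (∗) the top hopeful of $j$ is $\mathrm{fav}_j$ or a member of $W\cap P_j$.

Call a positive charge to a voter $i\in R$ *stray* if it is for a candidate outside $P_i$.

Suppose first that there is no stray charge, and choose $i^*$ arbitrarily. The members of $S$ pay only for candidates in $D$, so they pay at most $|D|q$. At the end, all voters together have weight $n-kq<q$. Hence $|S|<(|D|+1)q$.

Otherwise, consider the first round with a stray charge, say to voter $i^*$ for candidate $w$. By (∗), this round is of type (b), so every pile is smaller than $q$ at its start. Voter $i^*$ reaches $w$ and ranks all of $P_{i^*}$ above $w$. Therefore the piles of the hopefuls in $P_{i^*}$ sum to less than $q$.

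We account for the initial weight $|S|$ at the start of this round. No earlier charge was stray, so the weight spent by $S$ went to elected members of $D$. By (∗), its unspent weight lies in the piles of hopefuls in $D\cup P_{i^*}$. Each member of $D$, whether elected or hopeful, accounts for at most $q$. The hopefuls in $P_{i^*}$ together account for less than $q$. Again $|S|<(|D|+1)q$. ∎

**Theorem 5.** *Every outcome of the Quota Reach Rule satisfies PRC and Strong-PSC, and an outcome can be computed in polynomial time.*

*Proof.* Let $N'$ be $\ell$-large. For $i\in N'$, let $P_i$ be the shortest prefix of her ballot containing the favorites of all members of $N'$. The winners in these prefixes are exactly $\mathrm{rep}(N')$. Lemma 4 with $R=S=N'$ and $D=\mathrm{rep}(N')$ gives
$$\ell q\le|N'|<(|\mathrm{rep}(N')|+1)q .$$
So $|\mathrm{rep}(N')|\ge\ell$, which proves PRC.

For Strong-PSC, let $C=X\uplus Y\uplus Z$, and let an $(\ell+|Z|)$-large group $N'$ rank $X$ above $Y$. We may assume that $X$ contains a loser. For $i\in N'$, let $P_i$ be her shortest prefix containing $X$. Then $\mathrm{fav}_i\in P_i\subseteq X\cup Z$. Lemma 4 applies with $R=S=N'$ and $D=(W\cap X)\cup Z$, and gives $|W\cap X|\ge\ell$.

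For the running time, exhaust the weights of the paying voters in a fixed order until $q$ has been collected. All weights then remain multiples of one over the denominator of $q$, so each round takes polynomial time. ∎

### 4.2 Incompatibility with Rank-Based Notions

Theorem 5 shows that PRC is compatible with Strong-PSC. The rank-based approach is different: by Theorem 1 and the next result, rank-JR conflicts with every notion that satisfies the four axioms.

**Proposition 6.** *There is an instance in which no committee satisfies both PRC and rank-JR.*

*Proof.* Let $k=5$ and take three disjoint copies of the following election. The candidates are $b$, $c$, the set $T=\{a,t_1,\dots,t_5\}$, and two further sets $F,G$ of six candidates each. There are three blocs of five voters, whose ballots begin as follows.

| Voters | Beginning of the ballot |
|---|---|
| $N_1$ | $a\succ t_1\succ\dots\succ t_5\succ b$ |
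| $N_2$ | $b\succ F\succ c$ |
| the $h$-th voter of $N_3$ | $t_h\succ c\succ G\succ T\setminus\{t_h\}$ |

Since $n=45$, any nine voters form a 1-large group. Every committee has at most one winner in some copy. We distinguish three cases for that copy.

- If its winner is in $T$, then at least nine voters of $N_2\cup N_3$ have $c$ but no winner in their top eight positions. Rank-JR fails.
- If its winner is in $\{c\}\cup G$, then all voters of $N_1\cup N_2$ have $b$ but no winner in their top seven positions. Rank-JR fails.
- Otherwise, $T\cup\{c\}\cup G$ contains no winner. The favorites of $N_1\cup N_3$ form the set $T$, and this group has no representative. PRC fails. ∎

## 5 Claim-Based Proportionality

PSC and PRC have the same form. A group passes a test of cohesiveness and is then owed one seat per quota. We now ask how permissive such a test can be.

A *claim* is a finite nonempty family of lists of candidates, one for each voter of a group. Some candidates are marked as elected, and each list contains an unmarked candidate. A group *presents* a claim against $W$ when each member submits a prefix of her ballot that contains a loser, and the winners in these prefixes are marked.

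**Definition 5 (Claim-Based Notions).** A *cohesiveness test* is a class of claims that is closed under:

1. renaming voters and candidates;
2. removing voters, as long as one remains;
3. striking a marked candidate from all lists.

A notion $f$ is *claim-based* if there is a cohesiveness test such that $W\notin f(\mathcal I)$ exactly when, for some $\ell\in[k]$, an $\ell$-large group presents a claim that passes the test and has fewer than $\ell$ marked candidates.

Condition 2 says that a subgroup of a cohesive group is cohesive. Condition 3 says that cohesiveness does not rely on the seats the group already holds. Here are four examples.

| Notion | A claim passes if |
|---|---|
| PSC | all lists contain the same candidates |
| Local stability | nothing is marked, and the lists share a candidate |
| Rank-JR | nothing is marked, and the lists share a candidate and have equal length |
| PRC | the first unmarked candidate of each list occurs in every list |

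We call the claims in the last row *reciprocal*. They define PRC because any reciprocal claim of $N'$ marks all of $\mathrm{rep}(N')$, and the shortest one marks nothing else.

Our converse holds under either of two independence axioms. The second adapts Tideman's (1987) independence of clones.

**Definition 6.** A notion $f$ satisfies *independence of losing clones* if membership of $W$ in $f(\mathcal I)$ is unchanged when a loser is replaced by a nonempty set of new candidates who take its place in every ballot, in an order that may vary between ballots.

PRC satisfies this axiom, since the replacement changes no set $\mathrm{rep}(N')$.

**Theorem 7.** *Let $f$ be claim-based and always satisfiable. If $f$ satisfies independence of unsupported losers or independence of losing clones, then $\mathrm{PRC}\subseteq f$.*

*Proof.* It suffices to show that every claim passing the test of $f$ is reciprocal. Suppose not. After removing voters and striking marked candidates, we obtain a passing claim with two lists $P,Q$ and no marks, where the first candidate $x$ of $Q$ does not occur in $P$.

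Let $A$ consist of all candidates of $P$ and $Q$ other than $x$, with new candidates added if necessary so that $|A|\ge4$. Choose an order $\sigma$ of $A$ that begins with $P$. Choose an order $\tau$ of $A$ that begins with the list $Q$ without $x$.

Both cases use $k=3$ and six voters $(g,h)$, where $g\in\{1,2\}$ and $h\in\mathbb Z_3$. Then $q\le2$, so any two voters form a 1-large group. The candidates form six disjoint blocks $A_{g,h}$. Voter $(g,h)$ ranks $A_{g,h}$ first, $A_{g,h+1}$ next, and the rest arbitrarily.

Whatever the blocks are, there is a committee $W\in f(\mathcal I)$. For some $g$, the three blocks with first index $g$ contain at most one winner. Hence there is an $h$ such that neither $A_{g,h}$ nor $A_{g,h+1}$ contains a winner.

**Case 1: independence of losing clones.** Let every block be a single candidate. With $W,g,h$ as above, replace the candidate of $A_{g,h+1}$ by a copy of $A$. Let voter $(g,h+1)$ order this copy by $\sigma$, and let all other voters order it by $\tau$.

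**Case 2: independence of unsupported losers.** Let every block be a copy of $A$. Each voter orders her first block by $\sigma$ and her second by $\tau$. Take $W,g,h$ as above. Since $|A|>k$, each voter's favorite lies in her first block. Therefore all candidates of $A_{g,h}$ except the first one under $\sigma$ are unsupported losers. Delete them one at a time, which changes no favorite.

In both cases, $W$ remains acceptable in the modified instance. There, the ballot of $(g,h+1)$ begins with a copy of $A$ in the order $\sigma$. The ballot of $(g,h)$ begins with one loser outside this copy, followed by the copy in the order $\tau$. Up to renaming, these two voters present the claim $(P,Q)$. They form a 1-large group and nothing is marked, so $f$ rejects $W$, a contradiction. ∎

**Corollary 8.** *PRC is the only always satisfiable claim-based notion that satisfies lower quota, monotonicity, and independence of unsupported losers.*

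*Proof.* PRC has these properties by Theorems 1 and 5. Let $f$ be any notion that has them. A voter who ranks $W$ on top can only take part in claims with $k$ marked candidates, and these never cause a rejection. So $f$ is robust to fully satisfied voters. Theorem 1 gives $f\subseteq\mathrm{PRC}$, and Theorem 7 gives the reverse inclusion. ∎

Appendix B shows that none of the five assumptions can be dropped.

## 6 Verification and Metric Guarantees

### 6.1 A Verifiable Refinement

In a violation of PRC, all voters endorse the favorites of the same group. Finding such a group is a clique problem. The problem becomes tractable if different voters may endorse different groups.

**Definition 7 (PRC+).** An *obstruction* to $W$ consists of a nonempty set $R\subseteq N$ and a prefix $P_i\ni\mathrm{fav}_i$ for each $i\in R$, such that every $i\in R$ has a group $S_i\subseteq R$ with
$$\{\mathrm{fav}_j:j\in S_i\}\subseteq P_i\qquad\text{and}\qquad|S_i|\ge\Big(\Big|W\cap\bigcup_{j\in S_i}P_j\Big|+1\Big)q. \tag{1}$$
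A committee satisfies *PRC+* if there is no obstruction to it.

**Theorem 9.** *Verifying PRC is coNP-complete. PRC+ is a strict refinement of PRC that satisfies the four axioms, holds for every outcome of the Quota Reach Rule, and can be verified in polynomial time.*

The proof is in Appendix A.

### 6.2 Metric Preferences

Suppose that voters and candidates lie in a metric space, and that $a\succ_ib$ implies $d(i,a)\le d(i,b)$. Let $d^r(i,D)$ be the distance from $i$ to her $r$-th closest member of $D$.

Following Ebadian and Micha (2025) and Kellerhals and Peters (2025), who write $q$ for our $r$, a committee $W$ is in the *$\alpha$-approximate $r$-core* if there are no $\ell$-large group $N'$ and set $D\subseteq C$ with $r\le|D|\le\ell$ such that
$$\alpha\, d^r(i,D)<d^r(i,W)\qquad\text{for all }i\in N'.$$
The case $r=1$ is the proportional fairness of Chen et al. (2019).

**Theorem 10.** *For every metric consistent with the ballots, every PRC committee is in the 5-approximate $r$-core for all $r\in[k]$, and in the $(2+\sqrt5)$-approximate 1-core.*

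No rule that uses only rankings can improve the factor for $r=1$ (Kalayci, Kempe, and Kher, 2024). The averaging step below and the calculation for $r=1$ follow Kellerhals and Peters.

*Proof.* Let $N'$ and $D$ witness a violation with factor $\alpha\ge1$, and put $\delta_i=d^r(i,D)$. Let each member of $N'$ pick her $r$ closest candidates in $D$. Some candidate $c$ is picked by a set $S$ of at least $r|N'|/|D|\ge rq$ voters.

Every $i\in S$ has $d(i,c)\le\delta_i$. Since $d^r(i,W)>\delta_i$, one of her picks is a loser, so also $d(i,\mathrm{fav}_i)\le\delta_i$.

By PRC, $S$ has at least $r$ representatives. For each representative $w$, there are $i,j\in S$ with $w\succ_i\mathrm{fav}_j$. The triangle inequality through $c$ gives
$$d(i,w)\le\delta_i+2\delta_j,\qquad d(h,w)\le\delta_h+2\delta_i+2\delta_j\quad\text{for all }h\in S.$$
If $h$ maximizes $\delta_h$ over $S$, then $d^r(h,W)\le5\delta_h$. This rules out $\alpha=5$.

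For $r=1$ and $\alpha=2+\sqrt5$, take $h=j$. The violation then gives $(\alpha-1)\delta_i<2\delta_j$ and $(\alpha-3)\delta_j<2\delta_i$. Both distances must be positive, so $(\alpha-1)(\alpha-3)<4$. But this product equals 4. ∎

## 7 Discussion, Limitations, and Future Work

For approval ballots, the axiomatic method justified notions that were already in use. For ranked ballots, it yields a new notion that is always achievable, although both STV and the Expanding Approvals Rule violate it.

Our results have three limitations. First, Theorem 1 applies to all notions, but Theorem 7 applies only to claim-based ones. Some restriction is necessary, since PRC+ is strictly stronger than PRC and satisfies the four axioms. The class also does not describe guarantees that require more than one quota per seat, such as approximate local stability.

Second, PRC counts the representatives of a group collectively, as PJR+ does. One cannot require that a single member ranks all $\ell$ of them above a favorite. For example, take $k=2$ and the two ballots $a\succ c\succ b$ and $b\succ c\succ a$. Lower quota forces $\{a,b\}$, but neither voter ranks two winners above $c$. Brill and Peters (2023) found a similar obstacle for rank-EJR+. Whether a weaker individual guarantee has an axiomatic foundation remains open.

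Third, we assume complete strict rankings. A characterization for weak orders that has both PJR+ and PRC as special cases would unify the two theories.

Finally, our axioms concern notions, and we do not claim that the Quota Reach Rule is monotone as a voting rule. It would be useful to know whether PRC is compatible with committee monotonicity, and how often real STV outcomes violate it.

## References

- H. Aziz, E. Elkind, P. Faliszewski, M. Lackner, and P. Skowron. 2017. The Condorcet principle for multiwinner elections: From shortlisting to proportionality. *IJCAI*.
- H. Aziz, Y. Guo, and P. Lederer. 2026. Veto proportionality in multiwinner voting with ranked preferences. arXiv:2611.19353.
- H. Aziz and B. E. Lee. 2020. The expanding approvals rule: Improving proportional representation and monotonicity. *Social Choice and Welfare* 54.
- H. Aziz and B. E. Lee. 2022. A characterization of proportionally representative committees. *Games and Economic Behavior* 133.
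- T. Bardal, M. Brill, D. McCune, and J. Peters. 2025. Proportional representation in practice: Quantifying proportionality in ordinal elections. *AAAI*.
- N. Boehmer, C. Dong, L. Kreisel, and M. Utke. 2026. Approval-based multiwinner voting with candidate qualities. arXiv:2609.08830.
- M. Brill and J. Peters. 2023. Robust and verifiable proportionality axioms for multiwinner voting. *ACM EC*.
- X. Chen, B. Fain, L. Lyu, and K. Munagala. 2019. Proportionally fair clustering. *ICML*.
- C. Dong and J. Peters. 2026. An axiomatic analysis of proportionality notions in approval-based multiwinner voting. arXiv:2605.04612.
- M. Dummett. 1984. *Voting Procedures*. Oxford University Press.
- S. Ebadian and E. Micha. 2025. Boosting sortition via proportional representation. *AAMAS*.
- V. Gkatzelis, D. Halpern, and N. Shah. 2020. Resolving the optimal metric distortion conjecture. *FOCS*.
- Z. Jiang, K. Munagala, and K. Wang. 2020. Approximately stable committee selection. *STOC*.
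- Y. H. Kalayci, D. Kempe, and V. Kher. 2024. Proportional representation in metric spaces and low-distortion committee selection. *AAAI*.
- L. Kellerhals and J. Peters. 2025. Proportional clustering, the β-plurality problem, and metric distortion. arXiv:2502.10068.
- F. E. Kizilkaya and D. Kempe. 2022. Plurality Veto: A simple voting rule achieving optimal metric distortion. *IJCAI*.
- E. Micha and F. E. Kizilkaya. 2026. Proportional representation for almost-solid coalitions and the proportional veto core for rankings. arXiv:2611.25677.
- T. N. Tideman. 1987. Independence of clones as a criterion for voting rules. *Social Choice and Welfare* 4.

## A Proof of Theorem 9

**Hardness of PRC.** A violating group is a certificate, so the problem is in coNP. For hardness, take a graph with vertex set $V$ and an integer $s$ with $2\le s\le|V|$. Put $k=|V|$ and $n=sk$. Then
$$s-1\le\frac n{k+1}<q\le s,$$
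so a group is 1-large exactly when it has at least $s$ members.

The candidates are the vertices and a set $W$ of $k$ further candidates. For each $v\in V$, one voter ranks $v$, then the neighbors of $v$, then $W$, then the rest. All other voters rank $W$ first. A group of vertex voters that forms a clique has no representatives, and every other nonempty group has $k$. Thus $W$ violates PRC exactly when the graph has a clique of size $s$.

**Strict refinement.** A group $N'$ violating PRC gives an obstruction with $R=S_i=N'$ and the prefixes used for PRC in the proof of Theorem 5.

For strictness, take $k=3$ and six voters $(g,h)$ with $g\in\{1,2\}$ and $h\in\mathbb Z_3$, so that $3/2<q\le2$. Voter $(g,h)$ ranks $a_{g,h}$, then $a_{g,h+1}$, then three further candidates forming $W$, then the rest. Of any two voters, one ranks $W$ above the favorite of the other, so $W$ satisfies PRC. However, $R=N$ and the prefixes of length two form an obstruction, with $S_{(g,h)}=\{(g,h),(g,h+1)\}$.

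**The four axioms.** Lower quota is inherited from PRC. For the other axioms, we show that an obstruction after the change yields one before it.

Suppose a winner was raised or an unsupported loser was deleted. Cut each prefix after its last loser, which preserves (1). Then take the prefix of the old ballot that ends at the same loser. No loser is lost from a prefix, no winner is gained, and the favorites are the same. So (1) still holds.

Suppose instead that some voters became fully satisfied. Their prefixes contain $W$, so they belong to no $S_i$, as $(k+1)q>n$. Remove them from $R$. The groups $S_i$ are nonempty, so what remains is an obstruction consisting of unchanged voters.

**The rule.** Suppose an outcome has an obstruction, and let $i^*$ be the voter given by Lemma 4. Taking $S=S_{i^*}$ and $D=W\cap\bigcup_{j\in S}P_j$ in the lemma contradicts (1).

**Verification.** Start with $R=N$, and let each $P_i$ end at $\mathrm{fav}_i$. While some $i\in R$ has no group $S_i\subseteq R$ satisfying (1), extend $P_i$ by one candidate, or remove $i$ from $R$ if already $P_i=C$. This takes at most $n|C|$ steps. If $R$ is nonempty at the end, we have found an obstruction.

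Conversely, suppose that $(R^*,(P_i^*))$ is an obstruction with groups $S_i^*$. We claim that $R^*\subseteq R$, and $P_i\subseteq P_i^*$ for $i\in R^*$, at all times. This holds initially. A step could destroy it only by selecting a voter $i\in R^*$ with $P_i=P_i^*$. But then $S_i^*$ satisfies (1) for the current prefixes, so $i$ is not selected. Hence $R$ never becomes empty.

It remains to test whether $S_i$ exists. Let $J=\{j\in R:\mathrm{fav}_j\in P_i\}$. Build a network with arcs of capacity 1 from the source to each $j\in J$, of infinite capacity from $j$ to each winner in $P_j$, and of capacity $q$ from each winner to the sink. Its minimum cut has value
$$|J|-\max_{S\subseteq J}\Big(|S|-q\Big|W\cap\bigcup_{j\in S}P_j\Big|\Big).$$
The group $S_i$ exists exactly when the maximum is at least $q$. ∎

## B Robustness of the Characterization

For each assumption of Corollary 8, we give a notion other than PRC that satisfies the remaining four.

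**Leaving out Claim-Basedness.** Take PRC+.

**Leaving out Lower Quota.** Take the test that no claim passes.

Each of the remaining three tests accepts all claims accepted by the PSC test, and so gives lower quota. The last two accept only reciprocal claims, and so are always satisfiable. Where needed, independence of unsupported losers follows by reinserting the deleted loser into the prefixes. Where needed, monotonicity follows by cutting each list after its last loser and undoing the raise, as in Appendix A.

In the first two examples, $n=6$ and $k=3$. Four voters rank $W$ first, and the other two ballots begin with the stated losers followed by $W$.

**Leaving out Satisfiability.** Let a claim pass if its lists share an unmarked candidate. The lists $(a)$ and $(x,a)$ give a violation of this notion but not of PRC.

**Leaving out Independence of Unsupported Losers.** Let a claim pass if all lists have the same unmarked candidates. The lists $(a,x,b)$ and $(b,a)$ give a violation of PRC but not of this notion.

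**Leaving out Monotonicity.** Let a claim pass if, for each list, all entries up to and including its first unmarked candidate occur in every list. Take $n=4$, $k=2$, and $W=\{w,w'\}$. Let $\lceil2q\rceil-1$ voters report $w\succ c\succ w'$, let one voter report $c\succ w'\succ w$, and let any remaining voter rank $W$ first.

The first two types together form a 2-large group whose only representative is $w$, so PRC fails. The new notion is satisfied. The first type alone marks $w$ and is not 2-large, the second type alone is not 1-large, and every other passing claim marks both winners.
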